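# Beyond Greedy in Combinatorial Blocking Bandits with Stochastic Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial blocking bandits, a player repeatedly selects a feasible set of arms, and every selected arm is then unavailable for a random delay. Given an $(\alpha,\beta)$-approximation oracle for an independence system, Atsidakou et al. (2021) proved that the greedy policy has approximation ratio $\frac{a}{1+a}$, where $a=\alpha\beta$. We improve the ratio to at least $\frac{a}{1+a}+\frac{a^2\sigma}{24}$, where $\sigma>0$ measures the dispersion of the delays. The gain is a constant for every non-degenerate shape of the delay distribution, however long the delays are. With an exact oracle, we obtain $17/33$ for uniform delays and, by a second algorithm, $1-1/e-\varepsilon$ for geometric delays, where greedy remains at $1/2$. The general ratio is attainable with $\tilde O(\sqrt T)$ regret when all distributions are unknown. Finally, at the original ratio, we reduce the distribution-independent regret from $\tilde O(\sqrt T)$ to $O(\log^2T)$.

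## 1 Introduction

A vehicle that accepts a ride, or a server that accepts a job, is unavailable until its task ends. Atsidakou, Papadigenopoulos, Basu, Caramanis and Shakkottai [1] model such systems as *Combinatorial Blocking Bandits with Stochastic Delays* (CBBSD). They show that the greedy policy, which calls the oracle on the available arms in every round, collects an $\frac a{1+a}$ fraction of the optimal reward up to an additive term. They also give a learning version of this policy.

Their guarantee is the same for random and deterministic delays. We show that randomness in the delays permits a better one, for every independence system.

### 1.1 Central Challenges and Main Contributions

**Model.** There are $k$ arms and $T$ rounds. In each round the player pulls a feasible set of available arms. Each pull yields a reward and blocks the arm for a delay of at most $d_{\max}$. Feasible sets have size at most $r$, are closed under taking subsets, and are accessed through an oracle. The benchmark is the best adaptive policy that knows all distributions.

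**Challenge: Looking past the mean delay.** The analysis of [1] summarizes the benchmark by its pulling rates, and bounds these using the mean delays. Such an analysis cannot distinguish a random delay from a deterministic one.

**Contribution 1:** We define the *dispersion* $\sigma\in(0,1]$ of a delay distribution. For a large class of distributions it is at least the Gini coefficient, and it stays bounded away from zero when a non-degenerate distribution is rescaled. Greedy cannot exploit it: its ratio is $1/2$ even when $\sigma\ge1/2$ (Proposition 1).

**Challenge: Beating greedy with a black-box oracle.** The oracle offers no exchange property. We only know that its answer competes with those arms of the benchmark that are also available to us. We therefore need the benchmark's pulls to find our arms available unusually often.

**Contribution 2:** We mix rounds of random sampling with rounds of reweighted greedy, and obtain the ratio
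$$\rho(\sigma)=\frac a{1+a}+\frac{a^2\sigma}{(1+a)(2+a)(2+2a-a\sigma)}\ \ge\ \frac a{1+a}+\frac{a^2\sigma}{24}\tag{1}$$
(Theorem 1). The algorithm uses only the mean rewards and mean delays. The main step is a coupling that generates our delays from stopped sums of the benchmark's future delays. For geometric delays, a different algorithm reaches $1-e^{-a}-\varepsilon$ (Theorem 2). A deterministic delay $d$ has $\sigma=1/d$, so we claim no constant gain in the ratio for long deterministic delays.

**Challenge: Learning.** Our algorithm needs the mean delays, which greedy does not. Moreover, when $\sigma$ is small, the gain may take a long time to outweigh the $\sqrt T$ cost of optimistic exploration.

**Contribution 3:** We attain the ratio $\rho(\sigma)$ with $\tilde O(\sqrt T)$ regret, without knowing $T$ or any distribution (Theorem 3). A second learner has $\frac a{1+a}$-regret $O(\log^2T)$ with no dependence on suboptimality gaps (Theorem 4). For deterministic delays its bound is $O(k\log^2T/a)$, compared with $O(\sqrt{krT\log T}+kr+kd_{\max})$ in [1].

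### 1.2 Related Work

Blocking bandits were introduced in [2]. For matroids with deterministic delays, Papadigenopoulos and Caramanis [3] obtain $1-1/e$ using submodularity of the rank function. For general independence systems, the best guarantees we know of are Theorems 6 and 7 of [1].

The same dynamics appear in the allocation of reusable resources. Gong et al. [4] prove that greedy is $1/2$-competitive by passing the algorithm's usage durations to the benchmark. Our coupling extends their idea, which corresponds to always stopping after one delay. Baek and Wang [5] improve the ratio to $1/(2-p)$, where $p$ is the least probability of an immediate return. That gain disappears when durations are long. Bei, Tang and Wu [6] beat $1/2$ for online bipartite matching with arbitrary duration distributions. These works allow adversarial arrivals, but allocate at most one resource per round.

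Several of our other ingredients are known. Sampling from an LP solution is used in [7], and discounting greedy rewards by an opportunity cost is used in [8]. Building a distribution over feasible sets from an approximation oracle goes back to [9], and we do it by online gradient descent [10]. Theorem 2 combines continuous greedy [11] with nested simulation in the spirit of [12].

## 2 Preliminaries

Let $A$ be the set of $k$ arms, all initially available. Each pull of arm $i$ draws a pair $(X,D)$ from a distribution specific to $i$, independently of all other pulls. The reward $X\in[0,1]$ has mean $\mu_i$, the delay $D\in\{1,\dots,d_{\max}\}$ has mean $d_i$, and the two may be correlated. An arm pulled in round $t$ is next available in round $t+D$, at which point its delay is known to the player. We write $F_t$ for the available arms and $A_t\subseteq F_t$ for the pulled arms.

The set $A_t$ must belong to a family $\mathcal I$ that is closed under taking subsets. Let $r=\max_{B\in\mathcal I}|B|$, let $\mathcal P$ be the convex hull of the indicator vectors of $\mathcal I$, and write $w(B)=\sum_{i\in B}w_i$.

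**Definition 1 (Oracle).** Given weights $w\ge0$ and a set $U\subseteq A$, an $(\alpha,\beta)$-oracle returns a feasible set $f_w(U)\subseteq U$. With probability at least $\beta$ over its own fresh randomness, this set has at least $\alpha$ times the maximum weight of a feasible subset of $U$.

Throughout, $a=\alpha\beta$ is known to the player and $c=a/2$. Since $U\cap B$ is feasible whenever $B$ is,
$$\mathbb E[w(f_w(U))]\ge a\,w(U\cap B)\qquad\text{for all }B\in\mathcal I.\tag{2}$$

As in [1], no policy sees the outcome of a pull in advance. A policy that pulls each arm $i$ an expected $n_i$ times in $T$ rounds therefore earns $\mathrm{Rew}(T)=\sum_i\mu_in_i$. Stars refer to an optimal policy $\pi^*$ that knows $T$ and all distributions. The *$\rho$-regret* is $\rho\,\mathrm{Rew}^*(T)-\mathrm{Rew}(T)$.

The delays drawn for one arm within $T$ rounds sum to at most $T+d_{\max}$. Hence $d_in_i^*\le T+d_{\max}$, and the vector $z=n^*/(T+d_{\max})$ satisfies
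$$z\in\mathcal P,\qquad z_i\le1/d_i,\qquad Tz_i\ge n_i^*-d_{\max}.\tag{3}$$

## 3 Dispersion and the Limits of Greedy

Let $D,D',D_1,D_2,\dots$ be independent copies of a delay with mean $d$, and let $S_j=D_1+\dots+D_j$. Let $R,R'$ be independent of these and of each other, with the stationary residual distribution
$$\mathbb P(R=x)=\mathbb P(D\ge x)/d,\qquad x\ge1.$$

**Definition 2 (Dispersion).** For an integer $x\ge1$, an *$x$-cover* is a possibly randomized stopping time $\tau\ge0$ of $D_1,D_2,\dots$ such that $x+S_\tau$ stochastically dominates $D$. Put
$$G(x)=1-\inf\{\mathbb E\tau:\tau\text{ is an }x\text{-cover}\}.$$
The *dispersion* of $D$ is $\mathbb E[G(R)]$.

The constant $\tau=1$ is always a cover, and every $x$-cover is an $(x+1)$-cover. Thus $G$ is nondecreasing, with values in $[0,1]$. It measures how many fresh delays a head start of $x$ saves on average. We write $G_i$ and $\sigma_i$ for this function and the dispersion of arm $i$, and set $\sigma=\min_i\sigma_i$.

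**Lemma 1.**

1. *The dispersion of every delay is at least $\max\{1/d,\ \frac12\mathbb P(R<D\le R')\}$.*
2. *Suppose $D$ is new-better-than-used, that is, $\mathbb P(D>x+y)\le\mathbb P(D>x)\mathbb P(D>y)$ for all integers $x,y\ge0$. Then its dispersion is at least $\mathbb P(D\le R)$, which is at least the Gini coefficient $\mathbb E|D-D'|/(2d)$.*
3. *The uniform distribution on $\{1,\dots,L\}$ has dispersion at least $1/3$. For fixed $p$ and large $L$, the delay $\min\{\mathrm{Geom}(p),L\}$ has dispersion at least $1/2$.*
4. *If $Y$ is a bounded, positive, non-constant random variable, then the dispersion of $\lceil\ell Y\rceil$ is bounded away from zero uniformly in $\ell>0$.*

The next result shows that dispersion does not help the algorithm of [1]. Both proofs are in Appendix A.

**Proposition 1.** *For every $\varepsilon>0$, there is an instance with $\sigma\ge1/2$ on which greedy with an exact oracle has long-run ratio at most $1/2+\varepsilon$. There is also such an instance in which all delays are geometric.*

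## 4 Full-Information Setting

Our algorithm takes weights $u\in[0,1]^k$, delay estimates $\delta_i\in[1,d_i]$ and an integer $M$. With full information we use $u=\mu$ and $\delta=d$.

> **MIXED-GREEDY$(u,\delta,M)$.**
>
> *Preprocessing.* Set $\theta_{i,1}=1$ for all $i$. For $j=1,\dots,M$, call the oracle on $A$ with weights $(u_i\theta_{i,j})_i$ to obtain $B_j$, and let $\theta_{i,j+1}$ be the projection onto $[0,1]$ of
> $$\theta_{i,j}-\big(\mathbb 1\{i\in B_j\}-a/\delta_i\big)/\sqrt M.$$
> Let $p_i$ be the fraction of the sets $B_j$ that contain $i$. Put
> $$q_i=\tfrac12\min\{p_i,\,a/\delta_i\},\qquad w_i=\frac{u_i}{1+q_i\delta_i}.$$
>
> *Round $t$.* Toss a fair coin.
> - *Heads (sampling round).* Choose $j$ uniformly, *offer* each $i\in B_j$ with probability $2q_i/p_i$, and pull the offered arms that are available.
> - *Tails (greedy round).* Pull $f_w(F_t)$.

All pulled sets are feasible. Arm $i$ is offered with probability $q_i$ in each round, independently of the past, and $q_i\delta_i\le c$.

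**Theorem 1.** *On every instance, MIXED-GREEDY$(\mu,d,M)$ satisfies*
$$\mathrm{Rew}(T)\ \ge\ \rho(\sigma)\,\mathrm{Rew}^*(T)-kd_{\max}-kT/\sqrt M.$$
*If bounds $s_i\in[0,\sigma_i]$ are known, another choice of $u$ replaces the first term by $\sum_i\rho(s_i)\mu_in_i^*$.*

Taking $M=T^2$ gives the additive term $O(kd_{\max})$ of [1]. Taking $M=\lceil k/\varepsilon\rceil^2$ loses $\varepsilon$ per round and needs no knowledge of $T$. The second statement shows that arms with deterministic delays do not cancel the gain on the other arms.

The proof uses three lemmas. The first, proved in Appendix B, describes the preprocessing.

**Lemma 2.** *For every $z\in\mathcal P$ with $z_i\le1/\delta_i$ for all $i$, we have $\mathbb E\sum_iu_iq_i\ge c\sum_iu_iz_i-k/\sqrt M$.*

In the next two lemmas the outcome of the preprocessing is fixed.

**Lemma 3.** *Suppose arm $i$ is available at the start of a window of $m$ rounds. Given the past, let $n$ be its expected number of pulls in the window, and let $g$ be the expected number made in greedy rounds. Then $(1+q_id_i)\,n\ge q_im+g$.*

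*Proof.* The expected number of blocked rounds in the window is at most $d_in$. Each available round produces a sampled pull with probability $q_i$. Hence $n-g\ge q_i(m-d_in)$. ∎

The third lemma is the core of the analysis.

**Lemma 4.** *There is a coupling of MIXED-GREEDY and $\pi^*$, in which some pulls of $\pi^*$ are marked as fresh, with the following properties. The algorithm's coins in round $t$ are independent of the joint past and of $A_t^*$. If $\pi^*$ makes a fresh pull of $i$ in round $t$, then $i\in F_t$. The expected number $h_i$ of fresh pulls of $i$ satisfies*
$$n_i^*-n_i\ \le\ \Big(1-\sigma_i\frac{q_id_i}{1+q_id_i}\Big)h_i+d_{\max}.$$

*Proof.* For each arm $i$ and each $x\le d_{\max}$, fix an $x$-cover with mean at most $1-G_i(x)+1/T$.

*The coupling.* Give each arm an infinite list of independent reward–delay pairs. The $j$-th pull of the arm by $\pi^*$ uses the $j$-th entry. Entries start *closed* and are *opened* in order. Round $t$ has three steps.

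1. The policy $\pi^*$ pulls $A_t^*$. If a pull uses a closed entry, we open the entry and call the pull *fresh*. Define $x_{i,t}\ge1$ so that $t+x_{i,t}$ is the first round after $t$ in which $i$ is available to $\pi^*$.
2. The algorithm chooses $A_t$ using its own observations and new coins.
3. For each $i\in A_t$, run the $x_{i,t}$-cover on the delays of the closed entries of $i$, and open the $\tau$ entries that it reads. Let $S$ be the sum of their delays. Since $x_{i,t}+S$ dominates the delay distribution of $i$, quantile coupling yields a variable $D\le x_{i,t}+S$ with exactly that distribution. The algorithm receives the delay $D$, and a reward drawn from its conditional distribution given $D$.

Each entry is selected for opening before it is seen. At every moment, the closed entries are therefore independent of everything generated so far and have their original distribution. So each pair produced in step 3 has the correct distribution, conditionally on everything generated before it. Each policy sees only its own observations. Thus both have their correct laws, and Lemma 3 applies conditionally on the joint history.

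*Fresh pulls find the arm available.* Fix an arm and drop its index. Suppose the algorithm pulls it in round $s$ with delay $D$, and $\pi^*$ makes a fresh pull in round $t>s$. The $\tau$ entries opened in step 3 of round $s$ were unused at that time, and they precede the entry used in round $t$. So $\pi^*$ uses all of them before round $t$, starting no earlier than round $s+x_s$. Therefore $t\ge s+x_s+S\ge s+D$. This also holds when $\tau=0$. Hence no earlier pull of the algorithm blocks the arm in round $t$.

*Counting.* Let $P_t$ indicate that the algorithm pulls the arm in round $t$. Every pull of $\pi^*$ is fresh or uses an entry opened in step 3. Consequently,
$$n^*\ \le\ h+n+1-\mathbb E\sum_{t\le T}P_tG(x_t).\tag{4}$$

Consider a fresh pull in a round $t\le T-d_{\max}+1$, with delay $D'$. For $0\le j<D'$ we have $x_{t+j}=D'-j$. Setting $G(0)=0$, these rounds contribute
$$\sum_{j=0}^{D'-1}P_{t+j}\,G(D'-j)=\sum_{y=1}^{D'}\big(G(y)-G(y-1)\big)\sum_{j=0}^{D'-y}P_{t+j}$$
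to the sum in (4).

Condition on the history through step 1 of round $t$. The arm is available to the algorithm, so by Lemma 3 the inner sum has expectation at least $q(D'-y+1)/(1+qd)$. Since $G$ is nondecreasing, the expected contribution is at least
$$\frac q{1+qd}\sum_{x=1}^{D'}G(x).$$
The entry was closed when $\pi^*$ chose to pull, so $D'$ has the original delay distribution. Averaging over it gives
$$\frac q{1+qd}\sum_{x\ge1}\mathbb P(D'\ge x)\,G(x)=\frac{qd}{1+qd}\,\mathbb E[G(R)]=:\gamma.$$

The windows $[t,t+D')$ of different fresh pulls are disjoint, and at most $d_{\max}-1$ fresh pulls were excluded. The expectation in (4) is therefore at least $\gamma(h-d_{\max}+1)$. As $\gamma\le1$, the lemma follows. ∎

*Proof of Theorem 1.* We prove an inequality for general $u$ and $\delta$, which is used again in Section 5. Take $s_i\in[0,\sigma_i]$ and put $K_i=1+(1-s_i)c$. A direct calculation from (1) gives
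$$\Big(1+\frac c{K_i}\Big)\rho(s_i)=\frac c{1+c}+\frac c{K_i}.\tag{5}$$

Condition on the preprocessing, and let $g_i$ be the expected number of pulls of $i$ in greedy rounds. In the coupling of Lemma 4, apply (2) with $U=F_t$ and $B=A_t^*$. Each round is greedy with probability $1/2$, so
$$\sum_iw_ig_i\ \ge\ c\sum_{t\le T}\mathbb E[w(F_t\cap A_t^*)]\ \ge\ c\sum_iw_ih_i.$$
Also $w_i(1+q_id_i)\le u_i+d_i-\delta_i$ and $w_i\ge u_i/(1+c)$. Multiplying Lemma 3 for the window $[1,T]$ by $w_i$ and summing over $i$, we obtain
$$\sum_i(u_i+d_i-\delta_i)\,n_i\ \ge\ \frac T{1+c}\sum_iu_iq_i+c\sum_iw_ih_i.\tag{6}$$

Since $q_i\delta_i\le\min\{c,q_id_i\}$,
$$1-\sigma_i\frac{q_id_i}{1+q_id_i}\ \le\ \frac{1+(1-s_i)q_i\delta_i}{1+q_i\delta_i}\ \le\ \frac{K_i}{1+q_i\delta_i}.$$
Lemma 4 thus gives $w_ih_i\ge u_i(n_i^*-n_i-d_{\max})/K_i$. Substitute this into (6), average over the preprocessing, and apply Lemma 2 to the vector $z$ of (3). Using (5) and $\frac c{1+c}+\frac c{K_i}\le1$, we get
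$$\sum_i\Big[u_i\Big(1+\frac c{K_i}\Big)+d_i-\delta_i\Big]n_i\ \ge\ \sum_iu_i\Big(1+\frac c{K_i}\Big)\rho(s_i)\,n_i^*-kd_{\max}-\frac{kT}{\sqrt M}.\tag{7}$$

Now let $\delta=d$. For the first statement, take $u=\mu$ and $s_i=\sigma$, and divide by the common factor $1+c/K_i\ge1$. For the second, take $u_i=\mu_i/(1+c/K_i)$. ∎

**Geometric delays.** A larger gain is possible for memoryless delays. These have unbounded support, so for the next result we drop the bound $d_{\max}$. The proof is in Appendix B.

**Theorem 2.** *Suppose every delay is geometric and independent of the reward, and that $\mu$, $d$ and $T$ are known. For every integer $m\ge2$, there is an algorithm using $(2kT)^{O(m)}$ operations and oracle calls such that*
$$\mathrm{Rew}(T)\ \ge\ \big(1-(1+a/m)^{-m}\big)\,\mathrm{Rew}^*(T)-1.$$

## 5 Bandit Setting

The player now knows neither the distributions, nor $d_{\max}$, nor $T$. The proofs for this section are in Appendix C.

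**Learning the improved ratio.** Divide time into blocks, where block $m$ has $m$ rounds. In block $m$, the algorithm MIXED-UCB first waits until all arms are available. Let $T_i$ be the number of pulls of $i$ so far, $\hat\mu_i$ and $\hat d_i$ its empirical mean reward and delay, and $\hat D_i$ its largest observed delay. Set
$$\lambda_i=\sqrt{4\ln(2km)/T_i},\qquad u_i=\min\{1,\hat\mu_i+\lambda_i\},\qquad\delta_i=\max\{1,\hat d_i-\lambda_i\hat D_i\},$$
with $u_i=\delta_i=1$ if $T_i=0$. For the rest of the block, run MIXED-GREEDY$(u,\delta,m^2)$.

**Theorem 3.** *The $\rho(\sigma)$-regret of MIXED-UCB is*
$$O\Big(d_{\max}\big(k\sqrt T+\sqrt{krT\ln(2kT)}\big)\Big).$$

In particular, on every instance with positive optimal reward, its $\frac a{1+a}$-regret tends to $-\infty$ at a linear rate.

**Polylogarithmic regret at the greedy ratio.** An optimistic index always overestimates, and its errors accumulate to order $\sqrt T$. We instead let the weight of an arm move within its confidence interval. It rises while the arm is available and falls after each pull, so that the first-order errors cancel.

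> **INTERVAL-GREEDY.** Start with $y_i=W_i=1$ for all $i$. In round $t$:
> 1. For each $i\in F_t$, let $w_{i,t}$ be the projection of $y_i+a/W_i$ onto
> $$I_{i,t}=\Big\{v\in[0,1]:\ \big|\sqrt v-\sqrt{\hat\mu_i}\big|\le\sqrt{4\ln(t+1)/T_i}\Big\},$$
> where $I_{i,t}=[0,1]$ if $T_i=0$. Set $y_i\leftarrow w_{i,t}$.
> 2. Pull $f_{w_t}(F_t)$.
>
> When arm $i$ returns after a delay $D$, and before its next weight is computed, set $W_i\leftarrow W_i+D$ and then $y_i\leftarrow y_i-D/W_i$.

Let $\kappa_i=\mathbb E[D^2]/d_i^2$, where $D$ is a delay of arm $i$. This equals $1$ for a deterministic delay, and it never exceeds $d_{\max}/d_i$.

**Theorem 4.** *For every $T\ge2$, the $\frac a{1+a}$-regret of INTERVAL-GREEDY is*
$$O\Big(\frac ka\ln^2T+\ln T\sum_i\kappa_i\Big),$$
*where the hidden constant is absolute.*

This does not conflict with the semi-bandit lower bounds cited in [1], which concern regret against the full optimum.

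## A Dispersion and the Limits of Greedy: Omitted Proofs

*Proof of Lemma 1.* **Part 1.** Draw $D$ as auxiliary randomness, and stop at the first $j\ge0$ with $x+S_j\ge D$. This is an $x$-cover with mean
$$C(x)=\sum_{j\ge0}\mathbb P(D>x+S_j),$$
so $G(x)\ge(1-C(x))^+$. For every integer $y\ge1$,
$$\sum_{j\ge0}\mathbb P(R+S_j=y)=\frac1d\sum_{j\ge0}\mathbb P(S_j<y\le S_{j+1})=\frac1d.$$
Hence $\mathbb EC(R)=\frac1d\sum_{y\ge1}\mathbb P(D>y)=1-1/d$, which gives the first bound. Since $\mathbb EC(R)\le1$, we also have
$$\mathbb EG(R)\ge\mathbb E\big(\mathbb EC(R)-C(R)\big)^+=\tfrac12\,\mathbb E|C(R)-\mathbb EC(R)|\ge\tfrac14\,\mathbb E|C(R)-C(R')|.$$
Every term in the sum defining $C$ is nonincreasing in $x$. Keeping only $j=0$ gives $C(x)-C(x')\ge\mathbb P(x<D\le x')$ for $x<x'$. Thus $\mathbb E|C(R)-C(R')|\ge2\,\mathbb P(R<D\le R')$.

**Part 2.** Using an independent coin, let $\tau=1$ with probability $\mathbb P(D>x)$ and $\tau=0$ otherwise. Then $x+S_\tau\ge x$, and for $y\ge0$,
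$$\mathbb P(x+S_\tau>x+y)=\mathbb P(D>x)\,\mathbb P(D>y)\ge\mathbb P(D>x+y).$$
So $\tau$ is an $x$-cover and $G(x)\ge\mathbb P(D\le x)$. Finally,
$$\mathbb P(D\le R)=\frac1d\sum_x\mathbb P(D\le x\le D')\ge\frac{\mathbb E(D'-D)^+}d=\frac{\mathbb E|D-D'|}{2d}.$$

**Part 3.** Both distributions are new-better-than-used. For the uniform distribution,
$$\mathbb P(D\le R)=\frac2{L+1}\sum_{x=1}^L\frac{x(L-x+1)}{L^2}=\frac{L+2}{3L}.$$
For the truncated geometric distribution, $D$ and $R$ both converge to $\mathrm{Geom}(p)$ as $L\to\infty$. So $\mathbb P(D\le R)\to1/(2-p)>1/2$.

**Part 4.** As $\ell\to\infty$, the variable $R/\ell$ converges in law to the continuous distribution function $H(y)=\mathbb E\min\{Y,y\}/\mathbb EY$. Hence
$$\mathbb P(R<D\le R')\to\mathbb E\big[H(Y)(1-H(Y))\big].$$
This limit is positive, because $0<Y<\operatorname{ess\,sup}Y$ with positive probability. For $\ell$ in a bounded range, use the bound $1/d$. ∎

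*Proof of Proposition 1.* Fix an integer $j\ge2$ and let $p=j^{-2}$. Take $N$ *slow* arms with delay $\min\{\mathrm{Geom}(p),L\}$, where $N$ is a multiple of $j^3$. Choose $L$ so large that the dispersion is at least $1/2$ and the mean $d$ lies in $[j^2-j,\,j^2]$. For the geometric instance, take $L=\infty$. Add $(1-1/j)Np$ *fast* arms with delay $1$, which have dispersion $1$. All rewards equal $1$, and a set is feasible if all its arms are of the same kind.

Given the observed past and the current action, each slow arm is available in the next round with probability at least $p$, independently of the others. By Chebyshev's inequality, the available slow arms outnumber the fast arms with probability $1-o(1)$ as $N\to\infty$, uniformly over rounds. Greedy therefore earns at most $N/d+o(N)$ per round in the long run.

Consider instead pulling all available slow arms in every $j$-th round, and the fast arms in all other rounds. This earns at least $N/(d+j)+(1-1/j)^2Np$ per round. The ratio of the two bounds tends to $1/2$ when first $N\to\infty$ and then $j\to\infty$. ∎

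## B Full-Information Setting: Omitted Proofs

*Proof of Lemma 2.* Let $\xi_{i,j}=\mathbb 1\{i\in B_j\}-a/\delta_i\in[-1,1]$. For $\vartheta\in\{0,1\}$, the projection step gives
$$(\theta_{i,j+1}-\vartheta)^2\le(\theta_{i,j}-\vartheta)^2-2\xi_{i,j}(\theta_{i,j}-\vartheta)/\sqrt M+1/M.$$
Summing over $j$ yields $\sum_j\xi_{i,j}(\theta_{i,j}-\vartheta)\le\sqrt M$. Therefore
$$2q_i=\frac a{\delta_i}+\min\Big\{0,\frac1M\sum_j\xi_{i,j}\Big\}\ \ge\ \frac1M\sum_j\Big[\theta_{i,j}\mathbb 1\{i\in B_j\}+(1-\theta_{i,j})\frac a{\delta_i}\Big]-\frac1{\sqrt M}.$$
Multiply by $u_i$ and sum over $i$. By (2) and $z\in\mathcal P$, the conditional expectation of $\sum_{i\in B_j}u_i\theta_{i,j}$ is at least $a\sum_iu_i\theta_{i,j}z_i$. Also $a/\delta_i\ge az_i$. Thus $2\,\mathbb E\sum_iu_iq_i\ge a\sum_iu_iz_i-k/\sqrt M$. ∎

*Proof of Theorem 2.* Generate the delays as follows. Between consecutive rounds, arm $i$ is *reset* with probability $1/d_i$, independently, and a pulled arm returns at its next reset. The player observes the resets of busy arms and can sample those of idle arms itself. We may therefore assume that it sees all past resets.

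A *slot* $e$ is an arm $i$ together with a maximal run of rounds in $[1,T]$ that is not interrupted by a reset of $i$. Put $\mu_e=\mu_i$. The arm is available at the start of each of its slots and can be pulled once in it.

*The algorithm.* In each round $t$, each of $m$ *layers* proposes a set $B_t^l\in\mathcal I$. The player picks a layer uniformly and pulls the available arms of its proposal. Proposals never depend on these picks.

Let $\eta=1-1/m$. Let $Z_l(e)$ count the proposals of slot $e$ by layers $1,\dots,l$, with $Z_0=0$. Let $Y_{l,t}(e)$ count those made by layer $l$ before round $t$. Write $\mathcal H_t$ for the resets and proposals before round $t$. For the slot $e$ of arm $i$ that contains $t$, define
$$w^l_{i,t}=\mu_i\,\mathbb E\big[\eta^{Z_{l-1}(e)+Y_{l,t}(e)}\mid\mathcal H_t\big].$$

Layer $l$ estimates these weights from $J=(2kT)^2$ independent simulations of the resets and of the lower layers, from round $t$ to round $T$. It then calls the oracle on $A$ with the estimates. No layer depends on a higher one, so this recursive definition is valid. The recursion has depth $m$ and polynomial branching, which gives the stated cost. Each estimate has expected absolute error at most $J^{-1/2}$.

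*The analysis.* Put $V_l=\mathbb E\sum_e\mu_e(1-\eta^{Z_l(e)})$. Since $1-j/m\le\eta^j$ for every integer $j\ge0$, a slot is missed with probability at most $\eta^{Z_m(e)}$, given all resets and proposals. Hence $\mathrm{Rew}(T)\ge V_m$.

Run $\pi^*$ on the same resets, with independent rewards and coins. Given $\mathcal H_t$, the following are mutually independent: the set $A_t^*$, the coins of layer $l$ in round $t$, and the true continuation of the resets and lower layers. By telescoping and (2),
$$m(V_l-V_{l-1})=\mathbb E\sum_tw_t^l(B_t^l)\ \ge\ a\,\mathbb E\sum_tw_t^l(A_t^*)-\frac{2kT}{\sqrt J}.$$
Let $E^*$ be the set of slots used by $\pi^*$. Each is used once, and $Z_{l-1}+Y_{l,t}\le Z_l$. Therefore
$$\mathbb E\sum_tw_t^l(A_t^*)\ \ge\ \mathbb E\sum_{e\in E^*}\mu_e\eta^{Z_l(e)}\ \ge\ \mathrm{Rew}^*(T)-V_l.$$
Thus $\Delta_l=\mathrm{Rew}^*(T)-V_l$ satisfies $(1+a/m)\Delta_l\le\Delta_{l-1}+1/m$. As $V_0=0$, we conclude that $\Delta_m\le(1+a/m)^{-m}\,\mathrm{Rew}^*(T)+1$. ∎

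## C Bandit Setting: Omitted Proofs

We use Hoeffding's inequalities [13] in two forms. If $\hat\mu$ is the average of $j$ i.i.d. variables in $[0,1]$ with mean $\mu$, then
$$\mathbb P(|\hat\mu-\mu|>\lambda)\le2e^{-2j\lambda^2},\qquad\mathbb P\big(|\sqrt{\hat\mu}-\sqrt\mu|>\lambda\big)\le2e^{-j\lambda^2}.$$
The second follows from the relative-entropy form and the inequality $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$.

*Proof of Theorem 3.* When the estimates of block $m$ are computed, $T_i\le m^2$ and $\hat D_i\le m^2$. Apply the first inequality to $X$, to $D/d_{\max}$, and to $\min\{D,y\}/y$ for each positive integer $y\le m^2$. Take a union bound over arms and over sample sizes up to $m^2$. With probability at least $1-1/(km^4)$, all the resulting empirical means are within $\lambda_i$ of their expectations. Using $y=\hat D_i$, this implies that for all $i$,
$$u_i\ge\mu_i,\qquad\delta_i\le d_i,\qquad\varepsilon_i:=(u_i-\mu_i)+(d_i-\delta_i)\le4d_{\max}\min\{1,\lambda_i\}.\tag{8}$$
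Blocks in which (8) fails cost at most $\sum_mkm/(km^4)=O(1)$ in expectation.

Condition on a history in which (8) holds. After the wait, $m'\ge m-d_{\max}$ rounds remain, and $\mathrm{Rew}^*(m')\ge\mathrm{Rew}^*(m)-kd_{\max}$. Apply (7) with horizon $m'$, $s_i=\sigma$ and $M=m^2$, and divide by $1+c/K_i\ge1$. The expected reward of the block is then at least
$$\rho(\sigma)\,\mathrm{Rew}^*(m)-3kd_{\max}-\sum_i\varepsilon_in_i,$$
where $n_i$ is the conditional expected number of pulls in the block. If the wait fills the block, then $m\le d_{\max}$ and the same bound is trivial.

The function $\mathrm{Rew}^*$ is subadditive. Indeed, a policy that starts with all arms available can simulate an initial segment of another policy and then follow its continuation. There are $\ell\le\sqrt{2T}$ complete blocks, and an incomplete final block costs at most $k\ell$. Apart from the terms $\varepsilon_in_i$, the regret is thus $O(kd_{\max}\sqrt T)$.

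It remains to sum $\min\{1,\lambda_i\}$ over the $N_i$ pulls of arm $i$ in complete blocks. The blocks that start with $T_i<\ell$ contain at most $2\ell$ of these pulls. In any other block, the $j$-th pull of the arm uses an estimate with $T_i\ge j/2$. The sum is therefore at most $2\ell+O(\sqrt{N_i\ln(2kT)})$. Since $\sum_iN_i\le rT$, the Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 4.* Fix an arm and drop its index. Let $P_t$ and $Q_t$ indicate that it is pulled and available, respectively, in round $t$. Put $e_t=w_t-\mu$ in available rounds, and $L=4\ln(T+1)$. Call round $t$ *bad* if $\mu\notin I_t$. By a union bound over sample sizes, this has probability at most $2(t+1)^{-3}$.

*Step 1: Size of the errors.* In an available round that is not bad and follows $j\ge1$ pulls, $|\sqrt{w_t}-\sqrt\mu|\le2\sqrt{L/j}$. Hence $e_t^2\le16L/j$ and $w_t\le(1+a)\mu+8L/(aj)$. Summing over pulls gives
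$$\mathbb E\sum_tP_te_t^2=O(\ln^2T),\qquad\mathbb E\sum_tP_tw_t\le(1+a)\mu n+O\Big(\frac{\ln^2T}a\Big).\tag{9}$$

*Step 2: Cancellation.* Consider the potential $\frac W2(y-\mu)^2$, which starts at no more than $1/2$. In an available round that is not bad, the projection satisfies $(y+a/W-w_t)\,e_t\ge0$, where $y$ is the value before the update. Thus
$$-ae_t\ \le\ W(y-w_t)e_t\ \le\ \tfrac W2(y-\mu)^2-\tfrac W2e_t^2.$$
Since $W\le t$, the inequality between the outer terms also holds in a bad round, once $t+1$ is added on the right. These additions have total expectation $O(1)$.

If the arm is pulled with delay $D$, then $W'=W+D$ and $y'=w_t-D/W'$ satisfy
$$De_t=\tfrac W2e_t^2-\tfrac{W'}2(y'-\mu)^2+\tfrac D2e_t^2+\frac{D^2}{2W'}.$$
Add these relations over all rounds, so that the potential telescopes. Take expectations, using that each delay is independent of the weight and of the decision to pull. Dividing by $d$ gives
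$$\mathbb E\sum_t\Big(P_t-\frac adQ_t\Big)e_t\ \le\ O(1)+\frac12\,\mathbb E\sum_tP_te_t^2+\frac1{2d}\sum_{j\le T}\mathbb E\frac{D_j^2}{1+S_j}.$$

In the last sum, the term $j=1$ is at most $d$. For $j\ge2$, Chebyshev's inequality gives $\mathbb P(S_{j-1}<(j-1)d/2)\le4\kappa/(j-1)$. Bound the fraction by $D_j$ on this event and by $2D_j^2/((j-1)d)$ otherwise. The $j$-th term is then at most $6\kappa d/(j-1)$. Together with (9) and $\mathbb E\sum_tQ_t\ge T-dn$, this yields
$$\mathbb E\sum_t\Big(P_t-\frac adQ_t\Big)w_t\ \le\ (1+a)\mu n-\frac{a\mu T}d+O(\ln^2T+\kappa\ln T).\tag{10}$$

*Step 3: Comparison with the benchmark.* Lorden's inequality [14] states that $\mathbb E\min\{j:S_j>x\}\le x/d+\kappa$ for $x\ge0$. No policy pulls the arm more than $\min\{j:S_j>T-1\}$ times, so $n_i^*\le T/d_i+\kappa_i$.

Put $z_i=\min\{n_i^*/T,\,1/d_i\}$. Then $Tz_i\ge n_i^*-\kappa_i$, and $z\le n^*/T\in\mathcal P$. By (2),
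$$0\ \le\ \sum_i\mathbb E\sum_t(P_{i,t}-az_iQ_{i,t})\,w_{i,t}.$$
Bound the $i$-th summand by adding $1-z_id_i$ times the second inequality of (9) to $z_id_i$ times (10). We obtain
$$0\ \le\ (1+a)\,\mathrm{Rew}(T)-aT\sum_i\mu_iz_i+O\Big(\frac ka\ln^2T+\ln T\sum_i\kappa_i\Big).$$
Since $T\sum_i\mu_iz_i\ge\mathrm{Rew}^*(T)-\sum_i\kappa_i$, the theorem follows. ∎
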